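# Efficient Learning from Sparse Data with Any Symmetric Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Duchi and Singer (2009) showed that forward-backward splitting can run in time proportional to the number of non-zeros in the data when the regularizer is the $\ell_1$, $\ell_2$, or $\ell_\infty$ norm. Their argument, like later ones, exploits the particular form of the regularizer. We show that invariance under permutations of the coordinates is enough. A single algorithm attains the optimal rate $O(1/\sqrt T)$ of non-smooth stochastic optimization for every permutation-invariant convex penalty or constraint. It does constant amortized work per non-zero. It uses the regularizer only in $\sqrt T$ proximal steps, on $d$-dimensional vectors with $O(T^{1/4}\log d)$ distinct entries. Whenever these steps take strongly subquadratic time in the number of distinct entries, the total running time is linear in the size of the input. This covers sorted $\ell_1$ norms, the squared $k$-support norm, $\ell_p$ balls, permutahedra, and mixed norms with Euclidean rows. For strongly convex regularizers we also obtain the optimal rate $O(1/T)$.

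**Keywords:** lazy updates, sparse data, proximal methods, stochastic convex optimization, randomized rounding

## 1. Introduction

We first fix notation. The Euclidean norm and inner product on $\mathbb R^d$, $d\ge2$, are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. A function on $\mathbb R^d$ is *symmetric* if permuting the coordinates does not change its value. In running times, real arithmetic (including square roots and floors), array access, and drawing a uniform random number have unit cost.

We study the problem of minimizing

$$F(w)=f(w)+r(w). \tag{1}$$

The loss $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and it is observed through $T$ stochastic subgradients $g_t$. The regularizer $r$ is proper, closed, and convex. It may take the value $+\infty$, so constraints are included. The FOBOS algorithm of Duchi and Singer (2009) alternates a subgradient step on $f$ with the backward step

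$$\operatorname{prox}_{\lambda r}(v)=\operatorname*{argmin}_x\Big\{\tfrac12\|x-v\|^2+\lambda r(x)\Big\}.$$

Against predictors of norm at most $D$, its error is of order $GD/\sqrt T$. No method has a better worst-case rate (Nemirovski and Yudin, 1983).

In high-dimensional learning, example $t$ typically involves only $s_t\ll d$ features. Computing $g_t$ reads $s_t\geq1$ weights, and $g_t$ vanishes outside those coordinates. The size of the data is then $M=\sum_t s_t$, and unregularized gradient descent runs in time $O(d+M)$. A backward step, however, generally moves every weight, which raises the cost to $dT$. Duchi and Singer avoid this for $r=\|\cdot\|_q$ with $q\in\{1,2,\infty\}$. Their Proposition 11 shows that consecutive backward steps for these norms merge into one, so the steps can be postponed. This raises the question of which regularizers can be used at no asymptotic cost.

The known answers are of two kinds. The first treats regularizers that separate over coordinates or blocks (Langford et al., 2009; Xiao, 2010; Lipton and Elkan, 2015; Konečný et al., 2016; Pedregosa et al., 2017). The second builds a data structure for one particular set, such as the $\ell_1$ ball (Duchi et al., 2008), or the simplex and the Euclidean ball (Carmon et al., 2020).

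For general constraints, the closest work is that of Thekumparampil et al. (2020). Building on gradient sliding (Lan, 2016), they reduce the number of backward steps to $O(\sqrt T)$. Those steps alone still cost $d\sqrt T$. Garber (2025) uses symmetry of the regularizer to obtain sparse updates in a different setting, where the loss is smooth and the solution is sparse. We know of no earlier linear-time method for general symmetric regularizers.

Our main result, Theorem 5, is that for every symmetric $r$ one can reach expected error $9GD/\sqrt T$ in time

$$O\big(d+M+\sqrt T\,C(L)\big),\qquad L=O(T^{1/4}\log d).$$

Here $C(L)$ is the cost of a backward step on a vector given as a list of $L$ values with multiplicities. The bound is $O(d+M)$ whenever $C(L)=O(L^c)$ for some $c<2$. We assume no smoothness of $f$, no separability or Lipschitz continuity of $r$, and no sparsity of the solution.

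The algorithm rests on three facts.

1. A symmetric backward step maps equal weights to equal weights, so it can act on a histogram of the weights.
2. FOBOS can take its backward steps on batches of $\sqrt T$ examples without losing its rate, even for non-smooth losses. For this, the subgradients must be evaluated at suitably corrected points. We give a correction that needs only sparse updates.
3. With so few backward steps, the weights can be randomly rounded to relative precision $T^{-1/4}$ before each one, which keeps the histogram small.

The count of $\sqrt T$ backward steps is due to Thekumparampil et al. What we add to it is that the dense part of the iteration can be a recursion on a single number per coordinate, which makes the histogram usable. Unbiased rounding has been used before to save memory (Golovin et al., 2013) and communication (Alistarh et al., 2017). Here it is used to create ties.

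Sec. 2 defines the algorithm and Sec. 3 proves its convergence. In Sec. 4 we derive the backward step for several families of regularizers. Sec. 5 gives the implementation and the main theorem, and Sec. 6 discusses what remains open. Strongly convex regularizers are treated in Appendix A.

## 2. Forward-Backward Splitting with Rounded Weights

Let $r$ be symmetric and suppose that $v_i=v_{i'}$. Exchanging coordinates $i$ and $i'$ preserves the problem that defines $\operatorname{prox}_{\lambda r}(v)$. Its unique solution therefore has equal entries at $i$ and $i'$. This justifies the following primitive, which is our only access to $r$.

A *histogram step* receives $\lambda>0$, a tolerance $\zeta\ge0$, and the distinct entries of a vector $v$ in increasing order, with their multiplicities. It returns one number for each distinct entry. The resulting vector $x\in\mathbb R^d$ must satisfy

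$$\lambda r(x)+\langle x-v,\,x-u\rangle\le\lambda r(u)+\zeta\qquad\text{for all }u. \tag{2}$$

For $\zeta=0$ this is the optimality condition of $x=\operatorname{prox}_{\lambda r}(v)$, and we call the step *exact*. In general, adding that condition to Eq. (2) shows that $x$ is within $\sqrt\zeta$ of the exact solution. We write $C(L)$ for the cost of a step with at most $L$ distinct entries, after $O(d)$ preprocessing.

**Parameters.** By discarding a constant fraction of the examples, we may assume that $T=N^2$ for an integer $N$. We divide time into $N$ blocks of $N$ steps and write $t=(k-1)N+j$ with $1\le j\le N$. In sums over $t$, the letters $k$ and $j$ always have this meaning. We set

$$\eta=\frac{D}{2G\sqrt T},\qquad \alpha=2\eta,\qquad \gamma=\frac N{N+1},\qquad \zeta=\frac{D^2}{2N}.$$

**Rounding.** Let $m=\lceil\sqrt{2N}\rceil$ and $b=\lceil\log_2\sqrt d\rceil$. Given $y\neq 0$, put $S=\|y\|_\infty$. Divide each of the intervals

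$$[0,2^{-b}S],\quad[2^{-b}S,2^{1-b}S],\quad\dots,\quad[S/2,S]$$

into $m$ equal parts, and reflect the resulting points about zero. This gives a grid of

$$L=2m(b+1)+1=O(T^{1/4}\log d)$$

points. Draw a *single* uniform $U\in[0,1)$. An entry $y_i$ between adjacent grid points $y^-<y^+$ is rounded to $y^+$ if $U<(y_i-y^-)/(y^+-y^-)$, and to $y^-$ otherwise. We call the result $Q(y)$ and let $Q(0)=0$. Since $U$ is shared, equal entries remain equal.

The grid spacing at $y_i$ is at most $\max\{|y_i|,S/\sqrt d\}/m$. The variance of a rounded entry is at most a quarter of the squared spacing. Hence

$$\mathbb E\,Q(y)=y,\qquad \mathbb E\|Q(y)-y\|^2\le\frac{\|y\|^2+S^2}{4m^2}\le\frac{\|y\|^2}{4N}. \tag{3}$$

**Backward steps.** Let $P_k$ be the sum of the subgradients in block $k$, with $P_0=0$. Start from $x_{-1}=x_0=0$. At the end of block $k$, compute

$$y_k=x_{k-1}-\eta P_k,\qquad z_k=Q(y_k),\qquad x_k\approx\operatorname{prox}_{\gamma\eta N r}(\gamma z_k). \tag{4}$$

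The rounding uses fresh randomness, and the last operation is a histogram step with tolerance $\zeta$. Apart from $Q$ and $\gamma$, this is FOBOS with mini-batches. The output is $\bar x=\frac1N\sum_{k=1}^Nx_k$.

**Forward steps.** It remains to choose the points $w_t$ at which the subgradients are taken. The usual choice $w_t=x_{k-1}$ works for smooth losses (Dekel et al., 2012). For non-smooth losses it only guarantees error of order $1/\sqrt N=T^{-1/4}$. Instead, define

$$c_j=\sqrt{N^2+2j(N-j)}\quad(0\le j\le N),\qquad \beta_j=c_j-c_{j-1}.$$

Let $p_t$ be the sum of the subgradients that precede $t$ in its block. Let $q_1=0$ and $q_{t+1}=q_t+\beta_jg_t$. We take $g_t$ at the point

$$w_t=2x_{k-1}-x_{k-2}+e_t,\qquad e_t=-\alpha\,(2p_t-P_{k-1}+\beta_jq_t). \tag{5}$$

The extrapolation $2x_{k-1}-x_{k-2}$ is familiar from primal-dual methods (Chambolle and Pock, 2011). The term $2p_t-P_{k-1}$ compensates for the delay of the backward step. The last term makes the corrections nearly cancel over time. All three vectors in $e_t$ are maintained by sparse additions. We call the algorithm given by Eqs. (4) and (5) *rounded FOBOS*.

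## 3. Convergence and Regret Analysis

The central lemma compares $w_t$ with $x_k$, a point that is not known until the block has ended. The lemma is deterministic and does not depend on how the $x_k$ are produced.

**Lemma 1 (Bounding the Cost of Delay)** *Let $\alpha>0$, and let $g_1,\dots,g_T$ and $x_0,\dots,x_N$ be arbitrary vectors. Put $x_{-1}=x_0$ and $\Delta_k=x_k-x_{k-1}$, and define $w_t$ by Eq. (5). Then for every vector $h$,*

$$\sum_{t=1}^T\langle g_t-h,\,w_t-x_k\rangle\le\frac1{2\alpha}\sum_{k=1}^N\|\Delta_k\|^2+\frac{3\alpha}2\sum_{t=1}^T\|g_t\|\big(\|g_t\|+\|h\|\big)+\alpha T\|h\|^2 .$$

**Proof** We have $c_0=c_N=N$, $c_j\ge N$, and $c_j^2-c_{j-1}^2=2(N-2j+1)$. Thus $|\beta_j|\le1$, and $\kappa_j=1+\beta_j^2/2$ is at most $3/2$. Moreover,

$$\beta_jc_j=\tfrac12\big(c_j^2-c_{j-1}^2+\beta_j^2\big)=N-2j+\kappa_j. \tag{6}$$

Write $q=q_{T+1}$. Since $w_t-x_k=e_t+(\Delta_{k-1}-\Delta_k)$, we can treat the two summands separately.

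Any finite sequence of vectors satisfies

$$2\sum_t\Big\langle v_t,\sum_{t'<t}v_{t'}\Big\rangle=\Big\|\sum_tv_t\Big\|^2-\sum_t\|v_t\|^2.$$

We apply this to the $g_t$ in each block, and then to the whole sequence $\beta_jg_t$. This gives

$$\begin{aligned}\sum_t\langle g_t,e_t\rangle&=\alpha\sum_t\kappa_j\|g_t\|^2-\alpha\sum_{k=1}^N\langle P_k,P_k-P_{k-1}\rangle-\frac\alpha2\|q\|^2\\&=\alpha\sum_t\kappa_j\|g_t\|^2-\frac\alpha2\Big(\sum_{k=1}^N\|P_k-P_{k-1}\|^2+\|P_N\|^2+\|q\|^2\Big).\end{aligned} \tag{7}$$

Next we compute the sum of the corrections. A given $g_t$ occurs in $N-j$ of the vectors $p_{t'}$. Unless $k=N$, it also occurs through $P_k$ in all $N$ corrections of the next block. The coefficients $\beta$ used after time $t$ sum to $N-c_j$, because they sum to zero over each full block. By Eq. (6), the coefficient of $g_t$ in $-\alpha^{-1}\sum_{t'}e_{t'}$ is therefore

$$2(N-j)-N+N\mathbf 1_{\{k=N\}}+\beta_j(N-c_j)=N\mathbf 1_{\{k=N\}}+N\beta_j-\kappa_j .$$

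In other words,

$$\sum_te_t=\alpha\sum_t\kappa_jg_t-\alpha N(P_N+q). \tag{8}$$

Combining Eqs. (7) and (8) and completing two squares, we obtain

$$\begin{aligned}\sum_t\langle g_t-h,e_t\rangle={}&\alpha\sum_t\kappa_j\langle g_t-h,g_t\rangle+\alpha N^2\|h\|^2\\&-\frac\alpha2\Big(\sum_{k=1}^N\|P_k-P_{k-1}\|^2+\|P_N-Nh\|^2+\|q-Nh\|^2\Big).\end{aligned} \tag{9}$$

For the other summand, we sum by parts using $\Delta_0=0$ and then apply Young's inequality:

$$\begin{aligned}\sum_{k=1}^N\langle P_k-Nh,\Delta_{k-1}-\Delta_k\rangle&=\sum_{k=1}^{N-1}\langle P_{k+1}-P_k,\Delta_k\rangle-\langle P_N-Nh,\Delta_N\rangle\\&\le\frac1{2\alpha}\sum_{k=1}^N\|\Delta_k\|^2+\frac\alpha2\Big(\sum_{k=2}^N\|P_k-P_{k-1}\|^2+\|P_N-Nh\|^2\Big).\end{aligned}$$

When we add this to Eq. (9), the last parenthesis is absorbed by the negative terms there. The bound $\kappa_j\le3/2$ and the Cauchy-Schwarz inequality finish the proof. ■

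The lemma leads to a regret bound that needs no statistical assumption. Let $\bar w=\frac1T\sum_tw_t$.

**Theorem 2** *Let $g_1,\dots,g_T$ be chosen in any manner that depends only on the past, with $\mathbb E\|g_t\|^2\le G^2$. For every fixed $u$ with $\|u\|\le D$ and $r(u)<\infty$, rounded FOBOS satisfies*

$$\mathbb E\Big[\sum_{t=1}^T\langle g_t,w_t-u\rangle+T\big(r(\bar x)-r(u)\big)+TG\|\bar x-\bar w\|\Big]\le9GD\sqrt T .$$

**Proof** All iterates have finite second moments, by Eq. (3) and the non-expansiveness of proximal maps. Let $\xi_k=z_k-y_k$. We apply Eq. (2) to the step in Eq. (4) and divide by $\gamma\ge1/2$ to get

$$\eta N\big(r(x_k)-r(u)\big)+\big\langle\Delta_k+x_k/N+\eta P_k-\xi_k,\;x_k-u\big\rangle\le2\zeta .$$

We have

$$2\langle\Delta_k,x_k-u\rangle=\|x_k-u\|^2-\|x_{k-1}-u\|^2+\|\Delta_k\|^2$$

and $2\langle x_k,x_k-u\rangle\ge\|x_k\|^2-D^2$. Therefore

$$\begin{aligned}\eta\langle P_k,x_k-u\rangle+\eta N\big(r(x_k)-r(u)\big)\le{}&\tfrac12\big(\|x_{k-1}-u\|^2-\|x_k-u\|^2-\|\Delta_k\|^2\big)\\&+\frac{D^2-\|x_k\|^2}{2N}+\langle\xi_k,x_k-u\rangle+2\zeta .\end{aligned} \tag{10}$$

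Conditionally on everything before the $k$th rounding, $\xi_k$ has mean zero. Using Eq. (3) and $\mathbb E\|P_k\|^2\le N^2G^2$, we find

$$\begin{aligned}\mathbb E\langle\xi_k,x_k-u\rangle=\mathbb E\langle\xi_k,\Delta_k\rangle&\le\tfrac14\mathbb E\|\Delta_k\|^2+\mathbb E\|\xi_k\|^2\\&\le\tfrac14\mathbb E\|\Delta_k\|^2+\frac{\mathbb E\|x_{k-1}\|^2}{2N}+\frac{\eta^2NG^2}2 .\end{aligned}$$

Now sum Eq. (10) over $k$. Since $x_0=0$, the terms in $\|x_{k-1}\|^2$ are absorbed by the negative terms in $\|x_k\|^2$. This is the purpose of the factor $\gamma$. Dividing by $\eta$ and using the convexity of $r$ gives

$$\mathbb E\Big[\sum_t\langle g_t,x_k-u\rangle+T\big(r(\bar x)-r(u)\big)\Big]\le\frac{2D^2}\eta+\frac{\eta TG^2}2-\frac1{4\eta}\sum_k\mathbb E\|\Delta_k\|^2. \tag{11}$$

Lemma 1 holds for all $h$ on every sample path. We may thus choose $h$ of norm $G$ with $\langle h,\bar x-\bar w\rangle=G\|\bar x-\bar w\|$. With $\alpha=2\eta$ the lemma yields

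$$\mathbb E\Big[\sum_t\langle g_t,w_t-x_k\rangle+TG\|\bar x-\bar w\|\Big]\le\frac1{4\eta}\sum_k\mathbb E\|\Delta_k\|^2+8\eta TG^2. \tag{12}$$

The right-hand sides of Eqs. (11) and (12) add up to $2D^2/\eta+8.5\,\eta TG^2=8.25\,GD\sqrt T$. ■

**Corollary 3 (Stochastic convergence rate)** *Suppose in addition that the conditional expectation of $g_t$ given the past lies in $\partial f(w_t)$. Then for all $u$ with $\|u\|\le D$,*

$$\mathbb E\,F(\bar x)\le F(u)+\frac{9GD}{\sqrt T}.$$

**Proof** Convexity gives $\mathbb E\sum_t\langle g_t,w_t-u\rangle\ge T\,\mathbb E[f(\bar w)-f(u)]$. Lipschitz continuity gives $f(\bar x)\le f(\bar w)+G\|\bar x-\bar w\|$. Substitute both into Theorem 2. ■

The output $\bar x$ always lies in the domain of $r$, so constraints hold exactly. The points $w_t$ need not be feasible, which is why $f$ is assumed Lipschitz on all of $\mathbb R^d$. The hinge, logistic, and absolute losses with bounded features have this property.

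Theorem 2 also applies to adversarial convex losses $f_t$. If $r$ is $G$-Lipschitz, it bounds the expectation of $\sum_tf_t(w_t)+Tr(\bar w)-\sum_t(f_t(u)+r(u))$ by $9GD\sqrt T$.

## 4. Derived Algorithms

To use rounded FOBOS with a given regularizer, one only has to supply its histogram step. In the examples below, this mostly amounts to adding multiplicities to a known proximal algorithm.

### 4.1 Sorted $\ell_1$ Regularization

Let $r(w)=\sum_i\omega_i|w|_{(i)}$, where $\omega_1\ge\dots\ge\omega_d\ge0$ and $|w|_{(i)}$ is the $i$th largest magnitude in $w$. This is the SLOPE or OWL penalty (Bogdan et al., 2015; Zeng and Figueiredo, 2014). It includes $\ell_1$, $\ell_\infty$, and OSCAR (Bondell and Reich, 2008). Its proximal map fits a non-increasing sequence to the numbers $|v|_{(i)}-\lambda\omega_i$ by least squares, takes positive parts, and restores the signs.

Suppose that a magnitude $a$ occupies ranks $i+1,\dots,i+n$. The solution is constant on these ranks. They can therefore be replaced by one observation of weight $n$ and value

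$$a-\lambda(\omega_{i+1}+\dots+\omega_{i+n})/n.$$

With prefix sums of $\omega$ computed in advance, the weighted pool-adjacent-violators algorithm gives an exact step with $C(L)=O(L)$. Omitting the absolute values and positive parts handles $\sum_i\omega_iw_{(i)}$ for any non-increasing $\omega$. One example is the clustering penalty $\sum_{i<i'}|w_i-w_{i'}|$.

### 4.2 Squared $k$-Support Regularization

The squared $k$-support norm (Argyriou et al., 2012) is given by

$$r(w)=\tfrac12\inf\Big\{\sum_iw_i^2/\theta_i:\ 0<\theta_i\le1,\ \sum_i\theta_i\le k\Big\}.$$

McDonald et al. (2016) show that its proximal map has entries $\theta_iv_i/(\theta_i+\lambda)$, where

$$\theta_i=\min\{1,\max\{0,\nu|v_i|-\lambda\}\}$$

and $\nu$ solves $\sum_i\theta_i=k$. If $v$ has at most $k$ non-zeros, one takes $\theta_i=1$ on its support. On a histogram, the equation for $\nu$ is monotone and piecewise linear with at most $2L$ breakpoints. Hence $C(L)=O(L\log L)$.

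### 4.3 Conjugates and Constraints

Moreau's identity $\operatorname{prox}_{\lambda r^*}(v)=v-\lambda\operatorname{prox}_{r/\lambda}(v/\lambda)$ turns an exact step for $r$ into one for its conjugate $r^*$. Together with Sec. 4.1, it gives $C(L)=O(L)$ for the $\ell_1$ ball, the simplex, the capped simplex, and every permutahedron.

Penalties can also be turned into constraints. Let $\rho\ge0$ be finite, symmetric, and convex, with $\rho(0)=0$. Suppose that its value and its exact histogram step cost $O(L)$. Let $r$ be the indicator of $\Omega=\{\rho\le c\}$, where $c>0$, and suppose that $v\notin\Omega$. The point $x_\nu=\operatorname{prox}_{\nu\rho}(v)$ satisfies

$$\langle x_\nu-v,x_\nu-u\rangle\le\nu\big(c-\rho(x_\nu)\big)\qquad\text{for all }u\in\Omega. \tag{13}$$

It lies outside $\Omega$ for $\nu=0$ and inside for $\nu=\|v\|^2/(2c)$. Bisection maintains multipliers $\nu_-<\nu_+$ with $\rho(x_{\nu_-})>c\ge\rho(x_{\nu_+})$.

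Let $x$ be the convex combination of these two points whose weights average the two values of $\rho$ to $c$. Then $x\in\Omega$. The left side of Eq. (13) is convex in $x_\nu$, so averaging gives Eq. (2) with tolerance $c(\nu_+-\nu_-)$. Thus $O(\log(2+\|v\|^2/\zeta))$ bisections suffice.

Projection onto $\Omega$ does not increase norms. By Eqs. (3) and (4), the root mean square of $\|x_k\|$ therefore grows by $O(D)$ per block. It follows that $\mathbb E\|v\|^2=O(TD^2)$, and the expected cost of a step is $O(L\log T)$. This covers sorted $\ell_1$ balls. It also covers $\ell_p$ and Orlicz balls, if a scalar proximal problem is counted as one operation.

### 4.4 Regularizers Without a Known Proximal Map

Suppose only that $r$ is $G$-Lipschitz, and that its value and a subgradient can be computed from a histogram in time $O(L)$. The subgradient is taken to be constant on tied coordinates. Such a subgradient exists by symmetry and averaging.

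Following Bach (2015), run the conditional gradient method on

$$\ell\mapsto\tfrac\lambda2\|\nabla\ell\|^2-\ell(v),$$

where $\ell$ ranges over the closed convex hull of the linearizations of $r$ at points within $\lambda G$ of $v$. At the iterate $\ell$, put $x=v-\lambda\nabla\ell$. The linear subproblem is solved by the linearization of $r$ at $x$, and the duality gap is $r(x)-\ell(x)$.

The curvature constant is at most $4\lambda G^2$. By Jaggi (2013, Theorem 2), one of the first $n$ iterates therefore has gap $O(\lambda G^2/n)$. Also,

$$\lambda r(x)+\langle x-v,x-u\rangle=\lambda\big(r(x)-\ell(x)\big)+\lambda\ell(u),$$

and $\ell\le r$. Since $\lambda\le D/(2G)$, Eq. (2) holds after $O(\lambda^2G^2/\zeta)=O(\sqrt T)$ iterations. All iterates retain the ties of $v$, so $C(L)=O(L\sqrt T)$.

## 5. Efficient Implementation in High Dimensions

A histogram records how many weights have each value, but not which weights they are. To read a weight, we must follow it through all the backward steps since it was last touched. These steps need not have a closed-form composition. Each of them, however, is a map on $L$ labels, and such maps can be composed as tables.

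**Proposition 4** *Rounded FOBOS can be implemented so that any coordinate of the current $w_t$ is read in time $O(1)$. The whole run, including the output of $\bar x$, takes time $O(d+M+\sqrt T\,C(L))$.*

**Proof** We store $p_t$, $P_{k-1}$, and $q_t$ in arrays. The first two are cleared between blocks using lists of their touched entries. This costs $O(d+M)$ in total and gives constant-time access to $e_t$. It remains to handle the vectors $x_k$.

*Labels.* The label of coordinate $i$ at time $k$ is the index in $\{1,\dots,L\}$ of $z_{k,i}$ in the $k$th grid. At time $0$ all coordinates share one label. We keep the number of coordinates that have each label. We also keep a table $X_k$ that maps each occupied label to the corresponding entry of $x_k$.

Let $I_k$ be the union of the supports of the subgradients in block $k$. If $i\notin I_k$ has label $a$ at time $k-1$, then $y_{k,i}=X_{k-1}(a)$. All coordinates share the rounding variable, so the new label of $i$ is a function $\pi_k(a)$ of the old one.

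For $k_0<k_1$, the *transition table* of $(k_0,k_1]$ maps a label $a_{k_0}$ to the pair

$$\Big(a_{k_1},\ \sum_{k_0<l\le k_1}X_l(a_l)\Big),\qquad\text{where }a_l=\pi_l(a_{l-1}).$$

Entries that no untouched coordinate uses are filled arbitrarily. The tables of two adjacent intervals can be combined in time $O(L)$.

*Stored intervals.* We use a standard decomposition for range products (Alon and Schieber, 1987). Let $R=\lceil N^{1/3}\rceil$. For $n=0,1,2$, store the table of every interval of length at most $R^{n+1}$ whose endpoints are multiples of $R^n$.

There are $O(NR)$ such intervals. Each table is built when its right endpoint is reached, shorter intervals first. Apart from intervals of length one, each is a combination of two stored tables. The total cost is

$$O(NRL)=O(T^{11/12}\log d)=O(T+\log^{12}d)=O(T+d).$$

Every past interval is a disjoint union of at most five stored ones. If it is longer than $R$, remove a piece at each end so that its endpoints are multiples of $R$. If the remainder is longer than $R^2$, do the same with $R^2$. What is left has length at most $N\le R^3$. Any transition can therefore be evaluated on one label in constant time.

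*Records.* For each coordinate $i$, let $k_i$ be the last completed block with $i\in I_{k_i}$, or $0$ if there is none. We store $k_i$, the label of $i$ at time $k_i$, the value $x_{k_i-1,i}$, and the sum $\sum_{l=1}^{k_i}x_{l,i}$.

During block $k$, this record and the tables give $x_{k-1,i}$ and $x_{k-2,i}$ in constant time, and hence $w_{t,i}$. They also give the current label and running sum of coordinate $i$.

*End of a block.* For each $i\in I_k$, we look up its label, decrement the count of that label, and compute $y_{k,i}$. The other entries of $y_k$ are the values $X_{k-1}(a)$ for the labels whose counts remain positive.

From these $O(|I_k|+L)$ numbers we compute $\|y_k\|_\infty$, the map $\pi_k$, the new labels on $I_k$, and the new counts. The grid cell of a number is found in constant time using a precomputed table of $O(\sqrt d)$ integer logarithms. One histogram step gives $X_k$, after which we rewrite the records of $I_k$.

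The block thus costs $O(|I_k|+L)+C(L)$, and $\sum_k|I_k|\le M$. Finally, reading all the running sums gives $\bar x$ in time $O(d)$. ■

We can now state the main result.

**Theorem 5** *Let $f$ be convex and $G$-Lipschitz, with unbiased stochastic subgradients satisfying $\mathbb E\|g_t\|^2\le G^2$. Let $r$ be any symmetric proper closed convex function. After $T$ examples of total size $M$, rounded FOBOS returns a point $\bar x$ with*

$$\mathbb E\,F(\bar x)\le\inf_{\|u\|\le D}F(u)+\frac{9GD}{\sqrt T}.$$

*Its running time is $O(d+M+\sqrt T\,C(L))$, where $L=O(T^{1/4}\log d)$. If $C(L)=O(L^c)$ for a constant $c<2$, the running time is $O(d+M)$.*

**Proof** The first two claims are Corollary 3 and Proposition 4. For the third, put $\epsilon=(2-c)/4$. By Young's inequality,

$$\sqrt T\,L^c=O(T^{1-\epsilon}\log^cd)=O(T+\log^{c/\epsilon}d)=O(M+d).\qquad ■$$

All the regularizers of Secs. 4.1–4.3 are thus handled in linear time, in expectation where bisection is used. With only the subgradient access of Sec. 4.4, the time is $O(d+M+T^{5/4}\log d)$. This is still linear once the average example has $T^{1/4}\log d$ non-zeros.

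The theorem extends to the matrix regularizers used in multiclass and multitask learning.

**Corollary 6 (Mixed norms)** *Let $r(W)=\rho(\|W_1\|,\dots,\|W_n\|)$, where the $W_i$ are the rows of $W$. Let $\rho$ be proper, closed, convex, and invariant under permutations and sign changes. Then Theorem 5 holds in the Frobenius norm, with $C$ the cost of a histogram step for $\rho$. Here $M$ counts every entry of each row that an example touches.*

**Proof** Represent each row as a signed scalar times a unit vector $o_i$, and change $o_i$ only when the row is touched. Apply the rounding and the histogram step to the scalars. The vector of scalars has the same norm as the matrix, so Eq. (3) still holds.

Given a comparison matrix with rows $U_i$, put $u_i=\langle o_i,U_i\rangle$. The inner product in Eq. (2) is the same for the matrices as for the scalars. A sign-invariant convex function is non-decreasing in the magnitude of each coordinate, so $\rho(u)\le r(U)$. Hence Eq. (2) for $\rho$ implies Eq. (2) for $r$, and Sec. 3 applies unchanged.

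In Proposition 4 the tables act on the scalars, and each record now holds a constant number of row vectors. ■

Examples include $\ell_1/\ell_2$ and $\ell_p/\ell_2$ constraints, and group SLOPE with equal group weights (Brzyski et al., 2019).

## 6. Conclusions and Future Work

Learning in time proportional to the number of non-zeros does not require a separable regularizer, or a formula for composing backward steps. Symmetry, together with a strongly subquadratic proximal routine on histograms, gives the optimal stochastic rate in linear time. The same implementation serves every such regularizer.

Three questions remain open. First, our adversarial bound charges the regularizer at the average predictor. We have not proved a linear-time bound for the stronger regret of Duchi and Singer, which charges $r(w_t)$ in every round. Second, Lemma 1 uses the Euclidean inner product, and a version for Bregman divergences would need a different correction. Third, we do not know whether the term $T^{5/4}\log d$ can be removed when only subgradients of $r$ are available.

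## Appendix A. Fast Convergence Rate for Strongly Convex Regularizers

The precision used in Sec. 2 is too coarse for an error of order $1/T$. Here we instead combine Lemma 1 with dual averaging (Xiao, 2010) and round the subgradients. The histogram stays small because an integer vector of small $\ell_1$ norm has few distinct entries. We use geometrically growing epochs, as in Hazan and Kale (2014).

**Theorem 7** *Let $r=r_0+\frac\mu2\|\cdot\|^2$, where $\mu>0$ and $r_0$ is symmetric, proper, closed, and convex. Let $f$ be convex and $G$-Lipschitz. Assume that its stochastic subgradients are unbiased, that $\|g_t\|\le G$, and that $s_t\le s$. Then at most $T$ examples suffice to compute $\bar x$ with*

$$\mathbb E\,F(\bar x)-\min F=O\Big(\frac{G^2}{\mu T}\Big).$$

*The cost is $O(d+sT)$, plus $O(\sqrt T)$ exact histogram steps for $r_0$ with at most $1+\sqrt{8sT}$ distinct entries. If $C(L)=O(L)$, the total time is $O(d+sT)$.*

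**Proof** Let $\delta=G/\sqrt s$. Replace each $g_t$ by its unbiased rounding to adjacent multiples of $\delta$, which does not enlarge its support. After this replacement,

$$\mathbb E\|g_t\|^2\le\tfrac54G^2,\qquad \mathbb E\|g_t\|\le\tfrac98G,\qquad\|g_t\|_1\le2s\delta.$$

*Algorithm.* We maintain $\theta\in\delta\mathbb Z^d$ and $\sigma>0$, initially $\theta=0$ and $\sigma=1/7$. They define the function

$$H(x)=\langle\theta,x\rangle+\sigma r(x),$$

whose minimizer is $\operatorname{prox}_{r_0/\mu}(-\theta/(\mu\sigma))$.

Epoch $n=0,1,\dots$ has $T_n=4^n$ steps, arranged in $N=2^n$ blocks. It begins with $x_{-1}=x_0=\operatorname{argmin}H$. The forward points are given by Eq. (5), started afresh with $\alpha=7/(\mu T_n)$. After block $k$, we add $P_k$ to $\theta$, add $N$ to $\sigma$, and let $x_k$ minimize the new $H$.

Between epochs we halve $\theta$ and $\sigma$, and round $\theta$ back to $\delta\mathbb Z^d$ without bias. By induction, epoch $n$ starts with $\sigma=T_n/7$. Thus $H$ is $1/\alpha$-strongly convex throughout the epoch. Let $\bar x^{(n)}$ be the average of $x_1,\dots,x_N$ in epoch $n$. We output this average for the last complete epoch.

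*Convergence.* Let $u$ minimize $F$. Let $A_n$ and $A_n'$ be the expected values of $H(u)-\min H\geq 0$ at the start and end of epoch $n$. Write $H_k$ for the function after block $k$. Strong convexity gives

$$\min H_k\ge\min H_{k-1}+\frac{\|\Delta_k\|^2}{2\alpha}+\langle P_k,x_k\rangle+Nr(x_k).$$

We sum over $k$ and subtract the increase of $H(u)$ to get

$$\mathbb E\sum_k\Big[\langle P_k,x_k-u\rangle+N\big(r(x_k)-r(u)\big)+\frac{\|\Delta_k\|^2}{2\alpha}\Big]\le A_n-A_n'.$$

Now add Lemma 1, with $h$ chosen as in Theorem 2, and argue as in Corollary 3. Since $7\big(\frac32(\frac54+\frac98)+1\big)<32$, we obtain

$$0\le T_n\,\mathbb E\big[F(\bar x^{(n)})-F(u)\big]\le A_n-A_n'+\frac{32G^2}\mu. \tag{14}$$

As a function of $\theta$, the quantity $H(u)-\min H$ has a $1/(\mu\sigma)$-Lipschitz gradient. At most $\frac43sT_n$ coordinates are non-zero after epoch $n$, so the rounding between epochs has total variance at most $T_nG^2/3$. With $\sigma=4T_n/7$, this gives

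$$A_{n+1}\le\frac{A_n'}2+\frac{7G^2}{24\mu}\le\frac{A_n}2+\frac{33G^2}{2\mu}.$$

The function $r$ has a subgradient of norm at most $G$ at $u$. Hence $r(u)-\min r\le G^2/(2\mu)$ and $A_0\le G^2/(14\mu)$. By induction, $A_n\le33G^2/\mu$ for all $n$. Eq. (14) then bounds the error of epoch $n$ by $65G^2/(\mu T_n)$. The last complete epoch has $T_n=\Omega(T)$, which proves the rate.

*Running time.* Halving and rounding never increase the magnitude of an integer. The integer vector $\theta/\delta$ therefore always has $\ell_1$ norm at most $2sT$. If it has $n_+$ distinct positive entries and $n_-$ distinct negative entries, then $(n_+^2+n_-^2)/2\le2sT$. Thus $n_++n_-\le\sqrt{8sT}$. The number of histogram steps is $\sum_n(2^n+1)=O(\sqrt T)$.

Use $\theta_i/\delta$ as the label of coordinate $i$. Within an epoch, labels of untouched coordinates do not change, so no transition tables are needed. Keep an array of counts and a linked list of occupied labels. A two-pass radix sort orders this list in time $O(\sqrt{sT})$. The answers of the last two histogram steps, together with $P_{k-1}$, give any entry of $w_t$ in constant time. The rounding between epochs costs $O(sT)$ in total.

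To compute the average in the last epoch, let $Y(a)$ be the sum of the values returned so far for label $a$, counting $x_1,x_2,\dots$ only. Store the running sum of a coordinate with label $a$ as $Y(a)$ plus an offset. When its label changes from $a$ to $a'$, add $Y(a)-Y(a')$ to the offset. All of this takes time $O(d+sT+\sqrt T\sqrt{sT})=O(d+sT)$. ■
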